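# The Price of Myopia in Multiple Relay Channels of Finite Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much rate $k$-hop myopic coding can lose against omniscient decode-forward coding when the number of relays is arbitrary. We consider discrete memoryless channels in which each node hears at most $a$ nodes behind it and $b$ nodes in front of it along a given route. With time sharing, the worst-case ratio of the two rates is exactly $(k-a+1)^+/(k+b+1)$. Without time sharing, it is at least $1-2(a+b)/(k+a)$. On relay cascades, codes whose relays use only their last $k$ received blocks achieve the fraction $k/(k+1)$ of capacity, and no such codes can guarantee more. We then study long cascades of identical links whose optimal input law is a unique, irreducible and aperiodic Markov chain. There the gap to capacity decays exponentially in $k$, at exactly the optimal Markovian coupling rate of that chain. We also determine when the gap is zero.

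## I. Introduction

### A. Myopic and Omniscient Coding

Decode-forward coding is due to Cover and El Gamal [3], and Xie and Kumar [4] developed it for many relays. In their scheme, a node must remember every message that is still travelling in front of it. Ong and Motani [1], [2] called this *omniscient* coding and proposed *$k$-hop myopic* coding, in which a message is kept for only $k$ blocks.

Their computations on five-node and six-node Gaussian channels showed two things. The ratio of the myopic rate to the omniscient rate falls when a node is added, and sometimes two hops already give the whole omniscient rate. These observations suggest two questions. How far can the ratio fall? When does a finite view lose nothing in a long network?

### B. Earlier Work

It is shown in [1], [2] that the myopic rate stays bounded away from zero on a long, equally spaced Gaussian line. Outage and diversity of myopic relaying are studied in [5]. We know of no earlier worst-case ratio for a general class of channels, and of no matching converse for myopic codes.

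Lutz, Hausl and Kötter [6] found the capacity of long noiseless half-duplex cascades, using a code in which each node tracks all the nodes in front of it. Niesen, Fragouli and Tuninetti [7] studied line networks with limited relays. Their constraint is on the length of a block, whereas ours is on the number of blocks.

We borrow several tools:

- Cutting a line periodically with a varying offset is the shifting technique [8]. A similar device is used for Wyner networks in [9].
- Selecting positions by local minima of random tags comes from [10].
- Iterated transport distances, and their role in generating a process from independent variables, come from Vershik's theory of filtrations (see [11]). That Markovian couplings can be slower than mixing is also known [12].
- We use coupling from the past [13] and Williams's amalgamation of states [14].

### C. Contributions

For channels of finite range along a given route, we convert any omniscient input distribution into a myopic one, with a loss that does not depend on the network size (Section III). We show that the conversion with time sharing is exactly optimal in the worst case (Section IV). We then prove a converse for arbitrary processing of the last $k$ received blocks, which is exact for cascades (Section V). Finally, for long cascades of a fixed regular link, we find the exponent of the gap to capacity and the least view, if any, that closes it (Section VI).

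The Gaussian path loss model has infinite range and is not covered by these results.

## II. Channel Model and Notations

Node 1 is the source, node $T$ is the destination, and the channel $p^*(y_2,\dots,y_T|x_1,\dots,x_{T-1})$ is memoryless. Alphabets are finite and logarithms are binary. We write $X_{i:j}=(X_i,\dots,X_j)$, dropping indices outside $[1,T-1]$.

**Definition 1.** Let $a\ge1$ and $b\ge0$. The channel has *range $(a,b)$* if, for every $t$, the law of $Y_t$ given all inputs depends only on $X_{t-a:t+b}$. It is a *cascade* if $p^*=\prod_t p_t(y_t|x_{t-1},x_t)$, with $x_T$ constant.

A cascade has range $(1,0)$. The dependence on $x_t$ models self-interference or a half-duplex constraint. Throughout, $g=a+b$.

Along the route $1,2,\dots,T$, the omniscient rate [4] is
$$R_{\rm omni}=\max_p\min_{2\le t\le T}J_t(p),\qquad J_t(p)=I(X_{1:t-1};Y_t\,|\,X_{t:T-1}).$$
On a cascade, $J_t$ is also the value of the cut between nodes $t-1$ and $t$, so $R_{\rm omni}$ equals the capacity $C$.

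Under $k$-hop coding, the reception rate of node $t$ is
$$r_t=I(U_{t-k:t-1};Y_t\,|\,U_{t:t+k-1},Q),$$
where the distribution has the form $p(q)\prod_s p(u_s|q)\,p(x_s|u_{s:s+k-1},q)$. Let $R_k$ be the supremum of $\min_t r_t$ with $Q$ constant. This is the rate of [1, Theorem 2] on our route. Let $\bar R_k\ge R_k$ be the supremum with an arbitrary time-sharing variable $Q$, which corresponds to a schedule fixed in advance.

## III. Achievable Rates on Channels of Finite Range

### A. Generating the Inputs

Fix a distribution $p$ that attains $R_{\rm omni}$. Choose independent finite-valued variables $N_s$ and functions $f_s$ such that $f_s(N_s,x_{s+1:T-1})$ has the law $p(x_s|x_{s+1:T-1})$.

Take a position $\sigma$, called the *anchor*, and a sample $Z\sim p$ independent of the $N_s$. Define the vector $X^{\sigma,Z}$ by
$$X_s=Z_s\quad(s\ge\sigma),\qquad X_s=f_s(N_s,X_{s+1:T-1})\quad(s<\sigma).$$
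It has law $p$, and its $s$-th coordinate is a function of $Z$ and $N_{s:\sigma-1}$.

Suppose that $t\le\sigma$ and that nodes $t-a,\dots,t+b$ all send their coordinates of $X^{\sigma,Z}$. Given $(Z,N_{t:\sigma-1})$, the part $X_{t:T-1}$ of this vector is fixed, and $X_{t-a:t-1}$ is a function of $N_{t-a:t-1}$ with law $p(\cdot|X_{t:T-1})$. By Definition 1,
$$I(N_{t-a:t-1};Y_t\,|\,Z,N_{t:\sigma-1})=J_t(p).\tag{1}$$
Conditioning on further independent variables does not change (1). It remains to make neighbouring nodes use the same anchor most of the time.

### B. Myopic Coding with Time Sharing

Let $k\ge a$. Cut the integers into periods $[h,h+k+b]$ with a uniformly random offset. Let $Q$ consist of the offset and one sample $Z$, and put $U_s=N_s$. A node $s$ in the period $[h,h+k+b]$ sends its coordinate of $X^{h+k,Z}$. This is a function of $Q$ and $U_{s:s+k-1}$.

If $h+a\le t\le h+k$, then $[t-a,t+b]$ lies within this period, and $N_{t:h+k-1}$ is part of $U_{t:t+k-1}$. So (1) applies. For each $t$, this happens for $k-a+1$ of the $k+b+1$ offsets. The other offsets contribute a nonnegative amount to $r_t$.

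### C. Myopic Coding without Time Sharing

Let $k>a+2b$ and $w=k-b$. For $1\le s\le T+k$, take mutually independent variables $N_s$, $Z^s$ and $\tau_s$. Here $Z^s\sim p$, the tag $\tau_s$ is uniform on a large finite ordered set, and $N_s$ is constant for $s\ge T$. Put $U_s=(N_s,Z^s,\tau_s)$, except that $U_{T-1}$ holds all the triples with $s\ge T-1$.

Let $\sigma_j$ be the position of the first smallest tag in $[j,j+w-1]$. Node $j$ sends its coordinate of $X^{\sigma_j,Z^{\sigma_j}}$, which is a function of $U_{j:j+k-1}$.

Fix $t$ and let $l=\max(1,t-a)$. The event $\mathcal G=\{\sigma_l=\dots=\sigma_{t+b}\}$ is determined by the tags in $[l,t+k-1]$, all of which belong to $U_{t-k:t+k-1}$. On $\mathcal G$, the common anchor lies in $[t,t+k-1]$. Let $O$ denote all components of $U_{t-k:t+k-1}$ other than $N_{l:t-1}$. The chain rule and (1) give
$$r_t\ge I(N_{l:t-1};Y_t\,|\,O)\ge \Pr(\mathcal G)\,J_t(p).$$

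When the tags are distinct, $\mathcal G$ occurs if the smallest tag in $[l,t+b+w-1]$ lies in $[t+b,l+w-1]$. Since $t+b-l\le g$, this has probability at least $(w-g)/(w+g)$. The probability of a tie tends to zero as the tag set grows. The two constructions prove the following.

**Theorem 1.** *On every channel of range $(a,b)$, with any number of nodes,*
$$\bar R_k\ge\frac{(k-a+1)^+}{k+b+1}\,R_{\rm omni},\qquad R_k\ge\Big(1-\frac{2(a+b)}{k+a}\Big)R_{\rm omni}.$$

## IV. Performance on a Worst-Case Channel

### A. The Suffix Channel

Node $s$ sends a list $X_s=(X_s[s],\dots,X_s[T-1])$ of $m$-bit words. Its *payload* is $V_s=X_s[s]$.

The edge $(s,s+1)$, $s\le T-2$, is *intact* if $X_s[j]=X_{s+1}[j]$ for all $j>s$, and *broken* otherwise. The broken edges divide $[1,T-1]$ into *segments*. Thus
$$X_h[s]=V_s\quad\text{whenever } h\le s \text{ lie in the same segment.}\tag{2}$$

Receiver $t$ is *open* if $[t-a,t+b]\cap[1,T-1]$ lies in one segment. An open receiver gets $Y_t=V_{t-1}$. Any other receiver gets the zero word.

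This channel is deterministic and has range $(a,b)$. It is a cascade when $(a,b)=(1,0)$. Independent uniform payloads with all edges intact give $J_t=m$ for every $t$. Since $Y_T$ has only $m$ bits, $C=R_{\rm omni}=m$.

### B. An Upper Bound on the Myopic Rate

Take $T=k+a+b+1$ and any $k$-hop distribution. Let $E$ be the set of broken edges, so that $H(E)\le T$. Call an open receiver $t=s+1$ *stale* if $s-k\ge1$ and $s-k$ lies in the segment of $s$. Call the other open receivers *fresh*. Both properties are determined by $E$.

Given $Q$, the inputs $X_{s-k}$ and $X_s$ are independent, because they use disjoint sets of the $U_j$. Hence
$$I(X_{s-k};X_s\,|\,E,Q)\le H(E).$$
For a value of $E$ that makes $t$ stale, (2) shows that $Y_t$ is a function of $X_{s-k}$ and also a function of $X_s$. These values therefore contribute at most $H(E)$ in total to $H(Y_t|E,Q)$. It follows that
$$r_t\le H(E)+H(Y_t|E,Q)\le 2T+m\Pr(t\text{ is fresh}).\tag{3}$$

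We claim that at most $(k-a+1)^+$ of the $k+b+1$ receivers $a+1,\dots,T$ are fresh. If such a receiver $t$ is fresh and the segment of $t-1$ starts at $h$, then $h+a\le t\le h+k$. This proves the claim when $k<a$, and also when the predecessors of all fresh receivers lie in one segment.

Otherwise, there are consecutive fresh receivers $t<t'$ whose predecessors are separated by a broken edge $(j,j+1)$. Both are open, so $j\ge t+b$ and $j<t'-a$. At least $a+b$ receivers lie between them, and none of these is fresh. This leaves at most $k-a+1$.

Averaging (3) over these receivers gives
$$\bar R_k\le m\,\frac{(k-a+1)^+}{k+b+1}+2T.$$

Reordering the relays, as [1] permits, does not help. In any other order, some node $t$ comes before node $t-1$. Then $X_{t-1}$ is conditionally independent of the variables that node $t$ decodes. As $Y_t$ is a function of $X_{t-1}$ and the bit saying whether $t$ is open, that reception rate is at most 1. Letting $m\to\infty$ proves the following.

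**Theorem 2.** *For all $a,k\ge1$ and $b\ge0$, over channels of range $(a,b)$ with $R_{\rm omni}>0$,*
$$\inf\frac{\bar R_k}{R_{\rm omni}}=\frac{(k-a+1)^+}{k+b+1}.$$
*The infimum is approached by deterministic channels with $k+a+b+1$ nodes, even if the myopic scheme may reorder the relays.*

## V. Extending to Arbitrary $k$-Block Codes

Theorem 2 concerns decode-forward coding. We now allow the relays to compress, mix or repeat what they receive.

**Definition 2.** A *$k$-block code* uses $B$ blocks of $n$ channel uses. The input of a relay in block $i$ is an arbitrary function, which may vary with $i$, of its outputs in blocks $i-k,\dots,i-1$. The source and the destination are unrestricted. $C_k$ is the supremum of rates achievable by such codes with vanishing error probability as $nB\to\infty$.

This is a strict reading of the encoding constraint in [1], since a relay carries no state beyond those $k$ blocks.

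**Theorem 3.**

*(i) Every cascade satisfies $C_k\ge\frac{k}{k+1}C$.*

*(ii) For all $a,b,k$ and $\epsilon>0$, some suffix channel of range $(a,b)$ satisfies*
$$C_k\le\Big(1-\frac{a+b}{k+a+2b}+\epsilon\Big)C.$$

*In particular, the infimum of $C_k/C$ over cascades with $C>0$ is $k/(k+1)$.*

### A. Achievability

*1) Codebook generation:* Take an optimal $p$, and let $X_s$ be constant for $s\ge T$. On a cascade,
$$I(X_s;Y_{s+1}|X_{s+1})\ge J_{s+1}(p)\ge C.$$
Divide each block into $k+1$ slots of length $n'$. In slot $j$, node $s$ has the *rank* $\ell\in[1,k+1]$ with $\ell\equiv s+j \pmod{k+1}$. Each node has each rank once per block.

Fix $R'<C$, and let all message indices have $n'R'$ bits. In each slot, a node of rank $k+1$ has one codeword, drawn i.i.d. from $p(x_s)$. A node of rank $\ell\le k$ has a codeword for each $(w_\ell,\dots,w_k)$. It is drawn through $p(x_s|x_{s+1})$ from the codeword of node $s+1$ for $(w_{\ell+1},\dots,w_k)$.

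*2) Encoding:* The messages are $w(i,\ell)$ for $1\le i\le B-T$ and $1\le\ell\le k$. For other $i$ they are constants. In block $i$, node $s$ at rank $\ell$ uses
$$w_{\ell+d}=w(i-s-d,\ \ell+d),\qquad 0\le d\le k-\ell.$$
These choices agree with those of node $s+1$ at rank $\ell+1$.

*3) Decoding:* Node $s+1$ decodes $w(i-s,\ell)$ from this slot of block $i$. As side information it uses its estimates of $w(i-s-d,\ell+d)$ for $1\le d\le k-\ell$, each obtained in block $i-d$. When these are correct, joint typicality decoding has vanishing error probability, since $R'<I(X_s;Y_{s+1}|X_{s+1})$. For fixed $B$, a union bound covers all decoding steps.

By downward induction on $\ell$, the estimate of $w(i-s,\ell)$ and all its side information are functions of blocks $i-k+\ell,\dots,i$. These are exactly the estimates that node $s+1$ needs for rank $\ell$ in block $i+1$. So we have a $k$-block code. Letting $n'$ and then $B$ grow gives the rate $kR'/(k+1)$, which proves (i).

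### B. Converse

A general code can send old data again in order to refresh a relay's memory. We show that the redundancy this requires is too costly.

Take a $k$-block code for the suffix channel. Let $E$ now record the broken edges at all $nB$ channel uses, so that $H(E)\le nBT$. Until the last step, all entropies are conditioned on one fixed value of $E$.

Let $A_{s,i}$ be the list of payloads that node $s$ *delivers* in block $i$, meaning those sent while receiver $s+1$ is open. Let $|A_{s,i}|$ be its length, and put $A_s=(A_{s,i})_i$. The input of a relay $s$ in block $i$ is a function of $A_{s-1,i-k:i-1}$. Consequently,
$$A_{s',i}\text{ is a function of }A_{s,\,\le i-(s'-s)}\qquad(s<s').\tag{4}$$
Define the redundancy
$$z_{s,i}=m|A_{s,i}|-H(A_{s,i}\,|\,A_{s,<i})\ge0.$$
By (4), $H(A_{T-1})\le H(A_s)$ for every $s$. Therefore
$$(T-1)H(A_{T-1})\le m\sum_{s,i}|A_{s,i}|-\sum_{s,i}z_{s,i}.\tag{5}$$

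*1) Long segments force redundancy:* Let $h\ge2$, $0\le d<g$ and $s=h+k+d\le T-1$. Let $S_{h,d,i}$ be the part of $A_{s,i}$ sent while $h$ and $s$ share a segment, and put $S_{h,i}=(S_{h,d,i})_d$.

By (2), $S_{h,i}$ is a function of the input of node $h$ in block $i$, and hence of $A_{h-1,i-k:i-1}$. By (4), it is also a function of $A_{h-1,<i-k}$. Thus
$$H(S_{h,i})\le I(A_{h-1,i-k:i-1};A_{h-1,<i-k})\le\sum_{j=i-k}^{i-1}z_{h-1,j}.$$
For $d'>d$, (4) shows that $S_{h,d',i}$ is a function of $A_{h+k+d,<i}$. The chain rule, in decreasing order of $d$, gives
$$H(S_{h,i})\ge\sum_dH(S_{h,d,i}\,|\,A_{h+k+d,<i})\ge\sum_d\big(m|S_{h,d,i}|-z_{h+k+d,i}\big).$$
Combine the two bounds and sum over $h$ and $i$. Each redundancy occurs at most $k+g$ times, so $m\sum|S_{h,d,i}|\le(k+g)\sum z_{s,i}$. Substituting in (5),
$$(T-1)H(A_{T-1})\le m\Big(\sum_{s,i}|A_{s,i}|-\frac1{k+g}\sum_{h,d,i}|S_{h,d,i}|\Big).\tag{6}$$

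*2) Counting:* Put $\theta=(k+b)/(k+b+g)$. We bound the contribution of one channel use to the bracket in (6). Consider a segment of $L$ nodes.

- Its first $a-1$ nodes and last $b+1$ nodes deliver nothing. There are at most $g$ exceptions in the whole line, at its two ends.
- Of the remaining nodes, the first $k+b$ contribute at most 1 each.
- Every later node is at least $k+g-1$ positions from the start of the segment. If it delivers, its payload belongs to $g$ of the lists $S_{h,d,i}$. So it contributes at most $k/(k+g)\le\theta$. The only possible exception is node $k+g$, because $h=1$ was excluded.

Now $(L-g)^+\le\theta L$ for $L\le k+b+g$. So, apart from the exceptions, every segment contributes at most $\theta L$. The bracket in (6) is therefore at most $nB\,(\theta(T-1)+g+1)$.

This holds for every value of $E$. Adding $H(E)$ and applying Fano's inequality gives
$$C_k\le m\Big(\theta+\frac{g+1}{T-1}\Big)+T.$$
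Take $m=T^2$ and let $T\to\infty$. Since $1-\theta=(a+b)/(k+a+2b)$, this proves (ii). ∎

## VI. Myopic Coding in Long Cascades of Identical Links

The worst-case channels above depend on $k$. We now fix one link and let the view grow.

### A. Regular Links and the Coupling Rate

All nodes use an alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Each relay receives $Y_t\sim W(\cdot|X_{t-1},X_t)$. We set $Y_T=X_{T-1}$, so that the last hop is not the bottleneck.

Let $I(\mu,x)$ be the mutual information of $W(\cdot|\cdot,x)$ under the input law $\mu$, and write $\mu\phi=\sum_z\mu(z)\phi(z)$. Consider the equation
$$C_\infty+\phi(x)=\max_\mu\,[\,I(\mu,x)+\mu\phi\,],\qquad x\in\mathcal X.\tag{7}$$
It always has a solution $(C_\infty,\phi)$. Indeed, the right side minus its minimum over $x$ maps $[0,\log|\mathcal X|]^{\mathcal X}$ continuously into itself, and Brouwer's theorem applies.

**Definition 3.** The link is *regular* if, for some solution of (7), the maximizer $P(x,\cdot)$ is unique for every $x$, and the stochastic matrix $P$ is irreducible and aperiodic.

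Uniqueness holds, for example, if each channel $W(\cdot|\cdot,x)$ has linearly independent rows.

If $X$ has the stationary law of $P$, then (7) gives
$$\mathbb E\,I(P(X,\cdot),X)=C_\infty.\tag{8}$$
So the stationary chain with $X_{t-1}\sim P(X_t,\cdot)$ achieves $C_\infty$ for every $T$. Conversely, (7) gives $J_t\le C_\infty+\mathbb E\phi(X_t)-\mathbb E\phi(X_{t-1})$ at every relay, for every input law. Summing over $t$ shows that the capacity tends to $C_\infty$ as $T\to\infty$.

The myopic rates are nonincreasing in $T$, as one sees by deleting the source. Define the gaps
$$\delta_k=C_\infty-\lim_{T\to\infty}R_k,\qquad\bar\delta_k=C_\infty-\lim_{T\to\infty}\bar R_k,$$
so that $0\le\bar\delta_k\le\delta_k$.

Let $D_0(x,x')=\mathbf 1\{x\ne x'\}$ and
$$D_j(x,x')=\min_\Gamma\sum_{z,z'}\Gamma(z,z')D_{j-1}(z,z'),\qquad\Delta_j=\max_{x,x'}D_j(x,x'),$$
where $\Gamma$ ranges over couplings of $P(x,\cdot)$ and $P(x',\cdot)$. Thus $D_j$ is the least probability that two copies of the chain, coupled one step at a time, differ after $j$ steps.

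Induction on $j$ gives $D_{i+j}\le\Delta_iD_j$. Hence the *optimal Markovian coupling rate*
$$\kappa=\lim_j\Delta_j^{1/j}=\inf_j\Delta_j^{1/j}$$
exists. Choose $n_0$ and $\gamma>0$ such that every entry of $P^{n_0}$ is at least $\gamma$. Independent coupling gives $\Delta_{n_0}\le1-\gamma$. So $\kappa<1$ and $\sum_j\sqrt{\Delta_j}<\infty$.

The zeros of $D_j$ are found by merging states. Let $\sim_0$ be equality, and let $x\sim_{j+1}x'$ if $P(x,\cdot)$ and $P(x',\cdot)$ give equal mass to every class of $\sim_j$. By induction, $\sim_j$ refines $\sim_{j+1}$, and $D_j(x,x')=0$ if and only if $x\sim_jx'$.

**Theorem 4.** *For every regular link, the following hold.*

*(i) There is $c_0>0$ such that $\bar\delta_k\ge c_0\Delta_k$ for all $k$.*

*(ii) $\lim_k\delta_k^{1/k}=\lim_k\bar\delta_k^{1/k}=\kappa$.*

*(iii) With or without time sharing, the gap of $k$-hop coding is zero if and only if $\Delta_k=0$, that is, if and only if $\sim_k$ has a single class.*

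### B. The Lower Bound on the Gap

Norms are $\ell_1$ norms. We use Hoffman's bound [15]: for every matrix $A$ there is a constant $K_A$ such that, whenever $Az\le v$ is solvable, every point $z$ lies within $K_A\|(Az-v)^+\|$ of a solution.

**Lemma.** *There are constants $c,K>0$, depending only on the regular link, with the following properties.*

*(a) For all $\mu$ and $x$,*
$$I(\mu,x)+\mu\phi-\phi(x)\le C_\infty-c\,\|\mu-P(x,\cdot)\|^2.$$

*(b) If $\Gamma$ is a coupling of $\mu$ and $\mu'$, then for all $x,x'$ and $j\ge1$,*
$$\sum\Gamma D_{j-1}\ge\big(1-K\|\mu-P(x,\cdot)\|-K\|\mu'-P(x',\cdot)\|\big)D_j(x,x').$$

*Proof.* (a) Fix $x$. Write $\mu^*=P(x,\cdot)$, and let $\mu W$ denote the output law under $\mu$. The optimality conditions for (7) say that
$$v(z)=C_\infty+\phi(x)-\phi(z)-\mathrm{KL}\big(W(\cdot|z,x)\,\|\,\mu^*W\big)$$
is nonnegative and that $\mu^*v=0$. The shortfall of $\mu$ from the maximum in (7) equals $\mathrm{KL}(\mu W\|\mu^*W)+\mu v$.

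By uniqueness, $\mu^*$ is the only distribution with $\mu W=\mu^*W$ and $\mu v=0$. Hoffman's bound shows that $\|\mu-\mu^*\|$ is at most a constant times $\|\mu W-\mu^*W\|+\mu v$. Now square this, and use Pinsker's inequality and the boundedness of $v$.

(b) Consider the following linear system in a matrix $\Gamma_1$ with total mass $|\Gamma_1|$. We require $0\le\Gamma_1\le\Gamma$, and that the marginals of $\Gamma_1$ be $|\Gamma_1|P(x,\cdot)$ and $|\Gamma_1|P(x',\cdot)$. The system has the solution $0$, and its coefficient matrix does not depend on $\Gamma$.

The point $\Gamma$ violates the system by $e=\|\mu-P(x,\cdot)\|+\|\mu'-P(x',\cdot)\|$. So there is a solution with $|\Gamma_1|\ge1-Ke$. Then $\sum\Gamma D_{j-1}\ge\sum\Gamma_1D_{j-1}\ge|\Gamma_1|D_j(x,x')$. ∎

*Proof of (i).* Let $\delta>\bar\delta_k$. For large $T$, take a $k$-hop distribution with $\min_tr_t\ge C_\infty-\delta$. We may assume that the encoders are deterministic. Indeed, moving the private randomness of node $s$ into $U_s$ cannot lower any $r_t$, because the $U_s$ are independent given $Q$.

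*1) The inputs nearly follow $P$.* Let $\mu_t$ be the law of $X_{t-1}$ given $(Q,U_{t:T-1})$. Put $e_t=\|\mu_t-P(X_t,\cdot)\|$ and $\varepsilon_t=\mathbb Ee_t^2$. By independence,
$$r_t\le I(U_{1:t-1};Y_t\,|\,Q,U_{t:T-1})=\mathbb E\,I(\mu_t,X_t).$$
Summing Lemma (a) over the relays gives
$$c\sum_{t=2}^{T-1}\varepsilon_t\le(T-2)\delta+\max\phi-\min\phi.\tag{9}$$

*2) Myopia yields a coupling.* Fix $s$ with $k<s<T-n_0$. Form $U'$ from $U$ by resampling $U_{s:T-1}$ independently given $Q$. Let $X'_t,\mu'_t,e'_t$ be the corresponding quantities, and put
$$\Lambda_j=\mathbb E\,D_j(X_{s-k+j},X'_{s-k+j}),\qquad0\le j\le k.$$
Node $s-k$ sees none of the resampled variables, so $\Lambda_0=0$.

Let $1\le j\le k$ and $t=s-k+j$. Given $(Q,U_{t:T-1},U'_{t:T-1})$, the law of $(X_{t-1},X'_{t-1})$ is a coupling of $\mu_t$ and $\mu'_t$. Lemma (b), the Cauchy–Schwarz inequality and $D_j^2\le\Delta_jD_j$ give
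$$\Lambda_j\le\Lambda_{j-1}+K\,\mathbb E[(e_t+e'_t)D_j(X_t,X'_t)]\le\Lambda_{j-1}+2K\sqrt{\varepsilon_t\Delta_j\Lambda_j}.$$
This implies $\sqrt{\Lambda_j}\le\sqrt{\Lambda_{j-1}}+2K\sqrt{\varepsilon_t\Delta_j}$. Hence
$$\sqrt{\Lambda_k}\le2K\sum_{j=1}^k\sqrt{\Delta_j\,\varepsilon_{s-k+j}}.\tag{10}$$

*3) The coupling starts from every pair of states.* Let $\nu_t$ be the law of $X_t$ given $Q$. Then $\|\nu_{t-1}-\nu_tP\|\le\mathbb E[e_t|Q]$. It follows that $\nu_s(x)\ge\gamma-\xi$ for every $x$, where $\xi=\sum_{i=1}^{n_0}\mathbb E[e_{s+i}|Q]$.

Given $Q$, the inputs $X_s$ and $X'_s$ are independent with law $\nu_s$. So $\Lambda_k\ge\Delta_k\,\mathbb E[((\gamma-\xi)^+)^2]$, and therefore $\sqrt{\Lambda_k}\ge\sqrt{\Delta_k}\,(\gamma-\mathbb E\xi)$. With (10) and $\Delta_k\le1$,
$$\gamma\sqrt{\Delta_k}\le2K\sum_{j=1}^k\sqrt{\Delta_j\,\varepsilon_{s-k+j}}+\sum_{i=1}^{n_0}\sqrt{\varepsilon_{s+i}}.$$

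Average over $s$, apply (9) and the concavity of the square root, and let $T\to\infty$. We obtain
$$\gamma\sqrt{\Delta_k}\le\Big(n_0+2K\sum_{j\ge1}\sqrt{\Delta_j}\Big)\sqrt{\delta/c}.$$
The bracket is finite and independent of $k$. Letting $\delta\downarrow\bar\delta_k$ proves (i). ∎

### C. Achieving the Coupling Rate

We define independent variables $U_s$ for all $s\ge1$. In a $T$-node cascade, the finitely many that are needed with $s\ge T-1$ are placed in $U_{T-1}$. Fix a letter $x_0$.

*Proof of (ii).* Split the positions into groups of $L$ consecutive integers. In the group $[u+1,u+L]$, run a reference chain with $\zeta_{u+L+1}=x_0$ and $\zeta_s\sim P(\zeta_{s+1},\cdot)$. Each group has its own reference chain.

For $s=u+j$ and each $x$, draw $G_s(x)$ conditionally on $(\zeta_{s+1},\zeta_s)$, so that $(G_s(x),\zeta_s)$ follows a coupling that attains $D_j(x,\zeta_{s+1})$. Let $U_s$ supply all the new randomness at position $s$. The map $G_s$ is a function of $U_{s:u+L}$. Given $U_{>s}$, each $G_s(x)$ has law $P(x,\cdot)$.

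By the recursion for $D_j$,
$$\Pr\{G_{u+1}\circ\dots\circ G_{u+L}(x)\ne\zeta_{u+1}\}=D_L(x,x_0).$$
So the composition over a group is nonconstant with some probability $\beta\le|\mathcal X|\Delta_L$, independently for different groups.

Let $k\ge2L$, and let $\omega(s)$ be the last group endpoint not exceeding $s+k-1$. Node $s$ sends
$$X_s=G_s\circ\dots\circ G_{\omega(s)}(x_0),$$
which is a function of $U_{s:s+k-1}$. Put $F_t=G_t\circ\dots\circ G_{\omega(t-1)}$. Since $X_{t-1}=G_{t-1}(F_t(x_0))$, every relay has
$$r_t=\mathbb E\,I\big(P(F_t(x_0),\cdot),X_t\big).$$
At the destination, $r_T=H(X_{T-1})$ is at least the same expression, with $X_T$ defined by the formula above.

The map $F_t$ contains at least $\lfloor k/L\rfloor-1$ complete groups. If one of them has a constant composition, then $X_t=F_t(x_0)=F_t(\tilde X)$, where $\tilde X$ is an independent stationary letter. The letter $F_t(\tilde X)$ has the stationary law. By (8),
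$$\delta_k\le\beta^{\lfloor k/L\rfloor-1}\log|\mathcal X|.\tag{11}$$
Thus $\limsup_k\delta_k^{1/k}\le(|\mathcal X|\Delta_L)^{1/L}$, which tends to $\kappa$ as $L\to\infty$. Part (i) gives $\bar\delta_k\ge c_0\kappa^k$, and (ii) follows. ∎

*Proof of (iii).* Necessity follows from (i). Suppose that $\sim_k$ has a single class, and write $[x]_j$ for the class of $x$ under $\sim_j$. We build a random map $G$ by choosing the classes $[G(x)]_j$ for $j=k-1,\dots,0$, starting from $[G(x)]_k=\mathcal X$.

At level $j$, consider each pair $(\mathcal A,\mathcal B)$ of $\sim_{j+1}$ classes with $P(x,\mathcal B)>0$ for $x\in\mathcal A$. Independently select a $\sim_j$ class $\mathcal B'\subseteq\mathcal B$ with probability $P(x,\mathcal B')/P(x,\mathcal B)$. This probability is the same for all $x\in\mathcal A$. Let $[G(x)]_j$ be the class selected for the pair $([x]_{j+1},[G(x)]_{j+1})$.

Then $G(x)$ has law $P(x,\cdot)$. By downward induction, $[G(x)]_j$ depends on $x$ only through $[x]_{j+1}$. So every composition of $k$ such maps is constant.

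Let $U_s=G_s$ be independent copies of $G$, and let node $s$ send $X_s=G_s\circ\dots\circ G_{s+k-1}(x_0)$. Replacing $x_0$ by an independent stationary letter changes nothing, so $X_s$ has the stationary law. Also $X_{t-1}=G_{t-1}(X_t)$. By (8), $r_t\ge C_\infty$ for every $t$. ∎

### D. Examples

- **Half-duplex relays.** Let $\mathcal X=\{0,\dots,M\}$, where 0 means silence. Let $Y_t=X_{t-1}$ if $X_t=0$, and $Y_t=X_t$ otherwise. Put $\lambda=(1+\sqrt{4M+1})/2$. Then (7) is solved by $\phi(x)=\mathbf 1\{x=0\}\log\lambda$ and $C_\infty=\log\lambda$, which is the capacity found in [6]. The unique maximizers are $P(0,0)=1/\lambda$, and $P(0,x)=1/\lambda^2$ and $P(x,0)=1$ for $x\ne0$. Hence $\Delta_k=(1-1/\lambda)^k$, and (11) holds with $L=1$ and $\beta=1-1/\lambda$. The gap is therefore $\Theta((1-1/\lambda)^k)$. With two transmission symbols, it is $\Theta(2^{-k})$.

- **Every least view occurs.** Let $\mathcal X=\{0,1\}^d$. Relay $t$ receives the first bit of $X_{t-1}$ if the other bits equal the first $d-1$ bits of $X_t$. Otherwise it receives a fair coin. The link is regular with $\phi=0$ and $C_\infty=1$. For $j\le d$, two words are $\sim_j$-equivalent when their first $d-j$ bits agree. So the gap is zero exactly when $k\ge d$.

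- **Independence at a distance does not suffice.** Let
$$A=\begin{pmatrix}5&2&5\\4&4&4\\3&6&3\end{pmatrix}.$$
The letters are the 16 pairs $(j,l)$ with type $j\in\{1,2,3\}$ and $1\le l\le\max_iA_{ij}$. A relay sending a letter of type $i$ hears the 12 letters with $l\le A_{ij}$ without noise. Any other letter is heard as a uniformly random one of these 12. Then $\phi=0$, $C_\infty=\log12$, and each row of $P$ is uniform on its 12 letters.

  Every entry of $A^2$ is 48, so $P^3$ has identical positive rows. The link is regular, and optimal inputs three hops apart are independent. However, for letters of types $i$ and $i'$, induction gives $D_k=6^{-k}|i-i'|$ for $k\ge1$. So $\kappa=1/6$, and the gap is positive for every finite view.

## VII. Conclusion

On channels of finite range, the fraction of the omniscient rate that myopic coding can lose is controlled by the view and the range, whatever the number of relays. We found the worst case exactly for decode-forward coding with time sharing, and for arbitrary $k$-block codes on cascades. Without time sharing, our bounds on the worst-case loss differ by a factor that tends to two as $k$ grows, and the exact constant remains open. On a long cascade of one regular link, the loss is governed by how fast two copies of the optimal input chain can be coupled step by step.

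## References

[1] L. Ong and M. Motani, "Myopic coding in multiple relay channels," *Proc. IEEE ISIT*, 2005, arXiv:cs/0508076.

[2] L. Ong and M. Motani, "Myopic coding in multiterminal networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008, arXiv:0806.4874.

[3] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] A. Nicolaides, C. Psomas and I. Krikidis, "A Markov chain approach for myopic multi-hop relaying: Outage and diversity analysis," arXiv:2111.08296.

[6] T. Lutz, C. Hausl and R. Kötter, "Bits through deterministic relay cascades with half-duplex constraint," arXiv:0906.1599.

[7] U. Niesen, C. Fragouli and D. Tuninetti, "On the capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

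[8] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[9] A. Lapidoth, N. Levy, S. Shamai and M. Wigger, "Cognitive Wyner networks with clustered decoding," arXiv:1203.3659.

[10] S. Schleimer, D. S. Wilkerson and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," *Proc. ACM SIGMOD*, 2003.

[11] M. Émery and W. Schachermayer, "On Vershik's standardness criterion and Tsirelson's notion of cosiness," *Séminaire de Probabilités XXXV*, 2001.

[12] K. Burdzy and W. S. Kendall, "Efficient Markovian couplings: Examples and counterexamples," *Ann. Appl. Probab.*, vol. 10, 2000.

[13] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

[14] R. F. Williams, "Classification of subshifts of finite type," *Ann. of Math.*, vol. 98, 1973.

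[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
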